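\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\hw}{\hat{w}}
\newcommand{\Reg}{\mathrm{Regret}_T}
\newcommand{\alg}{\texttt{ONL-MNL}}

\title{A Short Regret Analysis for Multinomial Logit\\ Contextual Bandits with Non-Linear Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

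\begin{document}
\maketitle

\begin{abstract}
We revisit assortment selection under the \textit{multinomial logit} (MNL) choice model when utilities depend non-linearly on an unknown parameter. Hwang, Kim and Oh showed that their algorithm \alg{} has $\Ot(\sqrt T)$ regret over $T$ rounds. We give a short, self-contained proof of their theorem. One likelihood-ratio inequality controls the estimators of both phases of the algorithm, and Lagrange's identity turns it into a bound on utility errors. This replaces a fast-rate theorem for empirical risk minimization, a reverse Lipschitz estimate, a self-normalized martingale inequality and a self-concordance argument. The same proof shows that retuning the algorithm improves the dependence of its regret on the problem parameters.
\end{abstract}

\section{Introduction}

In an MNL contextual bandit~\cite{oh2019,oh2021,lee2024}, a learner offers a set of items in each round and sees which one, if any, the user picks. The choice probabilities are determined by unknown utilities, and the learner competes with the assortments that would be best if those utilities were known. Most of the theory concerns utilities that are linear in the item features.

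Hwang, Kim and Oh~\cite{hwang} treat smooth non-linear utilities. Their algorithm \alg{} follows a design of Liu and Wang~\cite{liu}. It fits a pilot estimator after a period of uniform exploration, and then acts optimistically using a linearized likelihood that is regularized towards the pilot. Their proof analyzes the two phases by different methods. Most of its length goes into the confidence set of the second phase, which is derived from the stationarity equation of the estimator.

We use only the fact that \textit{each estimator has loss no larger than that of a true parameter}. Our contributions are the following.

\begin{itemize}
\item We reprove Theorem~1 of~\cite{hwang} for the unmodified algorithm, with explicit constants (Theorem~\ref{thm:main}). Apart from elementary inequalities, we quote only Ville's inequality and the covering number of a ball.
\item The proof has one probabilistic step, a scalar supermartingale bound that serves both phases (Lemma~\ref{lem:lr}). The curvature of the MNL model comes from a sum-of-squares identity (Lemma~\ref{lem:curv}). The likelihood is never differentiated. Table~\ref{tab} lists what these two lemmas replace.
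\item With a different tuning, the same lemmas give a smaller regret bound (Corollary~\ref{cor}).
\end{itemize}

Bounding Hellinger-type distances by likelihood ratios is a classical method~\cite{barron,wong,zhang2006,flambe}, and the induction on the Euclidean error is an idea of~\cite{liu}. What we add is a way of combining them for the linearized MNL likelihood. Appendix~\ref{app:related} gives further credits.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs. The passage from a confidence set to a regret bound is standard and is essentially the same in both.}
\label{tab}
\smallskip
\small
\begin{tabular}{lll}
\toprule
Step & Hwang, Kim and Oh~\cite{hwang} & This paper\\
\midrule
Noise, Phase I & Quoted fast-rate bound for log loss & Lemma~\ref{lem:lr}\\
Noise, Phase II & Vector martingale bound (Freedman and induction) & Lemma~\ref{lem:lr}\\
Linearization bias & Mixed matrix norms and a trace lemma & Lemma~\ref{lem:lr}\\
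Curvature, Phase I & Pinsker and reverse Lipschitzness & Lemma~\ref{lem:curv}\\
Curvature, Phase II & Self-concordance and Hessian comparison & Lemma~\ref{lem:curv}\\
Closing the induction & Two nested quadratic inequalities & Eq.~\eqref{eq:key}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminary}

\paragraph{Notations.}
We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_A^2=x^\top Ax$. Derivatives of $f_w$ are taken in $w$. Sums and maxima over the empty set are zero. As in~\cite{hwang}, $\Ot$ suppresses logarithmic factors and the constants $C_f,C_g,C_h$ introduced below.

For $S\subset[N]$ and $u\in\RR^S$, put $u_0=0$ and define
\[
\pi_i(u)=\frac{e^{u_i}}{\sum_{j\in S\cup\{0\}}e^{u_j}},\qquad i\in S\cup\{0\}.
\]
Comparing numerators and denominators gives
\begin{equation}\label{eq:loglip}
|\log\pi_i(u)-\log\pi_i(u')|\le 2\|u-u'\|_\infty .
\end{equation}

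\subsection{Problem Setting}

\paragraph{MNL contextual bandits.}
Fix $1\le K\le N$ and let $\Scal=\{S\subset[N]:|S|\le K\}$. Round $t$ begins with features $X_t=(x_{ti})_{i\in[N]}$ in a set $\Xcal$ and revenues $(r_{ti})_{i\in[N]}$. The learner offers $S_t\in\Scal$. The user then picks $i_t\in S_t\cup\{0\}$ according to $\pi(u_t^*)$, where $u_t^*=(f_{w^*}(x_{ti}))_{i\in S_t}$ and $0$ stands for no purchase. The expected revenue and the regret are
\[
R_t(S)=\frac{\sum_{i\in S}r_{ti}\,e^{f_{w^*}(x_{ti})}}{1+\sum_{i\in S}e^{f_{w^*}(x_{ti})}},
\qquad
\Reg=\sum_{t=1}^T\big[R_t(S_t^*)-R_t(S_t)\big],
\]
where $S_t^*$ maximizes $R_t$ over $\Scal$.

\paragraph{Non-linear parametric functions.}
The learner knows a family $\{f_w:w\in\Wcal\}$ of real functions on $\Xcal$, with $\Wcal\subset\RR^{d_w}$.

\begin{assumption}[Realizability]\label{as:real}
The parameter $w^*$ lies in $\Wcal$.
\end{assumption}

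\begin{assumption}[Boundedness]\label{as:bdd}
Features and parameters have norm at most one, and revenues lie in $[0,1]$. Uniformly in $w$ and $x$, we have $|f_w(x)|\le C_f$, $\|\nabla f_w(x)\|\le C_g$ and $\|\nabla^2f_w(x)\|_{\mathrm{op}}\le C_h$, where $C_f,C_g,C_h>0$.
\end{assumption}

We make explicit two conventions used tacitly in~\cite{hwang}. First, all minima are attained, as they are for compact $\Wcal$, and ties are broken measurably. Second, the derivative bounds hold on segments between points of $\Wcal$, as they do for convex $\Wcal$. Thus $w\mapsto f_w(x)$ is $C_g$-Lipschitz, and
\begin{equation}\label{eq:taylor}
\big|f_w(x)-f_{w'}(x)-\nabla f_{w'}(x)^\top(w-w')\big|\le\tfrac{C_h}{2}\|w-w'\|^2
\qquad(w,w'\in\Wcal).
\end{equation}

Let $\Wcal^*=\{w\in\Wcal:f_w=f_{w^*}\text{ on }\Xcal\}$. Let $\kappa>0$ be the infimum of $\pi_0(u)\pi_i(u)$ over $S\in\Scal$, $i\in S$, and all vectors $u=(f_w(x_j))_{j\in S}$ with $w\in\Wcal$ and $x_j\in\Xcal$. Since $\sum_{i\in S}\pi_0\pi_i=\pi_0(1-\pi_0)$, we have
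\begin{equation}\label{eq:kK}
\kappa\le\kappa K\le 1/4 .
\end{equation}

\subsection{Challenges of Learning with a Linearized Likelihood}

The second phase fits a model that is linearized at earlier estimates. This model is misspecified, and its bias depends on the errors of those estimates. Moreover, $\kappa$ says nothing directly about the linearized probabilities. Both difficulties disappear once all estimates are known to stay in a small Euclidean ball. We therefore prove this first, using only the regularizer, and bring in curvature afterwards.

\section{Main Results}

\subsection{Algorithm: \alg}

Algorithm~\ref{alg} restates the method of~\cite{hwang}. For $s>t_0$, write $g_{si}=\nabla f_{\hw_s}(x_{si})$ and define the linearized utilities
\[
\hat u_s(w)=\big(f_{\hw_s}(x_{si})+g_{si}^\top(w-\hw_s)\big)_{i\in S_s}.
\]
The loss\footnote{Rounds with $i_s=0$ contribute to this negative log-likelihood. The displayed formula in~\cite{hwang} sums over $i\in S_s$ only, but the gradient and Hessian used in the proof there are those of the loss written here.} and the Gram matrix of Phase II are
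\[
\ell_t(w)=-\sum_{s=t_0+1}^{t-1}\log\pi_{i_s}(\hat u_s(w))+\frac\lambda2\|w-\hw_0\|^2,
\qquad
V_t=\lambda I+\sum_{s=t_0+1}^{t-1}\sum_{i\in S_s}g_{si}g_{si}^\top .
\]

\begin{algorithm}[ht]
\caption{\alg{} (Hwang, Kim and Oh~\cite{hwang})}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $T$, $t_0$, $\lambda$, $(\beta_t)$
\State For $t=1,\dots,t_0$, offer a uniformly random $S_t\in\Scal$ and record $i_t$ \Comment{\textit{Phase I}}
\State $\hw_0\in\argmax_{w\in\Wcal}\sum_{t\le t_0}\log\pi_{i_t}\big((f_w(x_{ti}))_{i\in S_t}\big)$
\For{$t=t_0+1,\dots,T$} \Comment{\textit{Phase II}}
\State $\hw_t\in\argmin_{w\in\Wcal}\ell_t(w)$
\State $z_{ti}=f_{\hw_t}(x_{ti})+b_{ti}$ for $i\in[N]$, where $b_{ti}=\sqrt{\beta_t}\,\|g_{ti}\|_{V_t^{-1}}+\beta_tC_h/\lambda$
\State Offer $S_t\in\Scal$ maximizing $\tilde R_t(S)=\sum_{i\in S}r_{ti}e^{z_{ti}}\big/\big(1+\sum_{i\in S}e^{z_{ti}}\big)$ and record $i_t$
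\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Bound}

The remaining two assumptions of~\cite{hwang} concern Phase I.

\begin{assumption}[Stochastic context in Phase I]\label{as:iid}
The contexts $X_1,\dots,X_{t_0}$ are i.i.d.
\end{assumption}

\begin{assumption}[Geometric condition]\label{as:geo}
Let $\ell_{\mathrm{sq}}(w)=\EE\sum_{i\in S_1}(f_w(x_{1i})-f_{w^*}(x_{1i}))^2$, and let $D(w)$ be the distance from $w$ to $\Wcal^*$. There are $\mu,\tau>0$ and $\gamma\in(0,2)$ such that
\[
2\,\ell_{\mathrm{sq}}(w)\ge\min\{\mu D(w)^2,\ \tau D(w)^\gamma\}\qquad\text{for all }w\in\Wcal .
\]
\end{assumption}

\paragraph{Discussion of assumptions.}
Assumption~\ref{as:geo} is equivalent to the formulation in~\cite{hwang}, because $\ell_{\mathrm{sq}}$ vanishes on $\Wcal^*$. The set $\Wcal^*$ may be infinite. In Phase II, an adaptive adversary may choose the contexts and revenues.

Given $\delta\in(0,1)$, we abbreviate
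\[
\zeta=3\log\frac{1+2C_gT}{\delta}+4,\qquad \iota=d_w\zeta,\qquad m=\frac{\mu^{\gamma/(2-\gamma)}}{\tau^{2/(2-\gamma)}} .
\]

\begin{theorem}[Regret bound of \alg; Theorem~1 of~\cite{hwang}]\label{thm:main}
Let Assumptions~\ref{as:real}--\ref{as:geo} hold and let $T\ge64\kappa\zeta^2m^2$. Put $a=(\kappa\mu)^2+5C_h^2\zeta$ and run Algorithm~\ref{alg} with
\[
t_0=\big\lceil\kappa^{-3/2}d_w\sqrt T\big\rceil,\qquad
\lambda=a\,\kappa^{-5/2}\mu^{-1}d_w\sqrt T,\qquad
\beta_t=77a\zeta\,\kappa^{-4}\mu^{-2}d_w .
\]
Then, with probability at least $1-2\delta$,
\[
\Reg=\Ot\big(\kappa^{-3/2}d_w\sqrt T+\kappa^{-2}\mu^{-1}d_w\sqrt T\big).
\]
\end{theorem}

\paragraph{Discussion of Theorem~\ref{thm:main}.}
The exploration length, failure probability and regret bound are those of~\cite{hwang}. So are the orders of $\lambda$ and $\beta_t$, because $a=\Ot(1)$ unless the quadratic branch of Assumption~\ref{as:geo} is vacuous. Indeed, if that branch holds at even one $w\notin\Wcal^*$, then
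\[
\mu D(w)^2\le2\ell_{\mathrm{sq}}(w)\le2KC_g^2D(w)^2,
\]
and~\eqref{eq:kK} gives $\kappa\mu\le C_g^2/2$. Such a $w$ exists whenever $\Wcal$ is connected and $\Wcal\ne\Wcal^*$, since $D$ then takes arbitrarily small positive values. The regret bound holds in the vacuous case as well.

The horizon condition of~\cite{hwang} is $T\ge\tilde C\kappa^{-1}C_f^2\zeta^2m^2$, with an unspecified constant $\tilde C$ and an unspecified logarithmic factor $\zeta$. Our $\zeta$ is logarithmic in $t_0$, $C_g$ and $1/\delta$, because $T\le t_0^2$. With $\tilde C=64$, their condition implies ours as soon as $C_f\ge\kappa$.\footnote{To cover every $C_f>0$, take their logarithmic factor to be $\zeta\log(eT)$. If $C_f\log(eT)\ge1$, their condition again implies ours. Otherwise $\Reg\le T<e^{1/C_f}$, a constant that $\Ot$ suppresses.}

The proof also yields a better tuning.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:real}--\ref{as:geo} hold and let $T\ge m^2/\kappa$. Take $\lambda=8C_h\sqrt{\iota T}$, $t_0=\lceil8\kappa^{-1}(\lambda/\mu+\iota m)\rceil$ and $\beta_t=68\iota/\kappa$. Then, with probability at least $1-2\delta$,
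\[
\Reg=\Ot\big(\kappa^{-1/2}d_w\sqrt T+\kappa^{-1}(1+\mu^{-1})\sqrt{d_wT}\big).
\]
\end{corollary}

\subsection{Regret Analysis}

We now state the five lemmas that make up the argument. Their proofs follow in the appendix, in the same order. Assumptions~\ref{as:real}--\ref{as:geo} are in force throughout. We take $t_0<T$, since otherwise $\Reg\le t_0$ and there is nothing to prove.

\paragraph{Likelihood ratios and curvature.}
We compare two utility vectors by the following variant of the squared Hellinger distance:
\[
h(u,u')=1-\Big(\sum_{i\in S\cup\{0\}}\sqrt{\pi_i(u)\pi_i(u')}\Big)^2\in[0,1].
\]
Squaring the affinity makes $h$ a sum of squares indexed by pairs of options. The pairs that contain the no-purchase option produce exactly the products that define $\kappa$.

\begin{lemma}[Curvature]\label{lem:curv}
Let $u,u'\in\RR^S$, $p=\pi(u)$ and $q=\pi(u')$. Then
\[
h(u,u')\ge\frac14\sum_{i\in S}\sqrt{p_0p_i\,q_0q_i}\;(u_i-u_i')^2 .
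\]
\end{lemma}

The next lemma compares a model $u_s(w)$ with a reference vector $v_s$, which need not be the truth. The price of a wrong reference is quadratic in its error.

\begin{lemma}[Likelihood-ratio inequality]\label{lem:lr}
Consider a block of at most $T$ consecutive rounds $s$. Let $\Gcal_s^+$ be the $\sigma$-field of everything that precedes the draw of $i_s$, and let $\Gcal_s\subset\Gcal_s^+$ be a $\sigma$-field containing all rounds before $s$. Let $v_s\in\RR^{S_s}$ and $u_s:\Wcal\to\RR^{S_s}$ be $\Gcal_s^+$-measurable, and let each coordinate of $u_s$ be $C_g$-Lipschitz. With probability at least $1-\delta$, for all $t$ and all $w\in\Wcal$,
\[
\sum_{s<t}\EE\big[h(u_s^*,u_s(w))\mid\Gcal_s\big]
\le\sum_{s<t}\log\frac{\pi_{i_s}(v_s)}{\pi_{i_s}(u_s(w))}
+2\sum_{s<t}\|v_s-u_s^*\|_\infty^2+\iota ,
\]
where the sums run over rounds of the block.
\end{lemma}

The expectations are taken with $w$ fixed, under a regular conditional distribution. In Phase I they are ordinary averages over $(X_s,S_s)$. In Phase II we take $\Gcal_s=\Gcal_s^+$, so they disappear.

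\paragraph{Convergence of $\hw_0$.}
Let $w^\circ$ be a point of $\Wcal^*$ nearest to $\hw_0$, and set
\[
\rho^2=\frac{8\iota}{\kappa\mu t_0},\qquad B=2(\iota+\lambda\rho^2).
\]
Taking the truth as the reference in Lemma~\ref{lem:lr} gives the rate of the pilot estimator.

\begin{lemma}[Pilot estimator]\label{lem:pilot}
If $t_0\ge8\iota m/\kappa$, then $\|\hw_0-w^\circ\|\le\rho$ with probability at least $1-\delta$.
\end{lemma}

\paragraph{Confidence set and optimism.}
Taking the linearized model at $w^\circ$ as the reference gives the confidence set.

\begin{lemma}[Confidence set]\label{lem:conf}
Suppose that
\begin{equation}\label{eq:cond}
t_0\ge8\iota m/\kappa\qquad\text{and}\qquad\lambda^2\ge16C_h^2BT,
\end{equation}
and also that $\lambda\ge24C_hB$. With probability at least $1-2\delta$,
\[
\|\hw_t-w^\circ\|_{V_t}^2\le17B/\kappa\qquad\text{for all }t_0<t\le T.
\]
\end{lemma}

The usual optimism argument turns this into a regret bound. Theorem~\ref{thm:main} and Corollary~\ref{cor} then follow by substitution.

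\begin{lemma}[Regret for general parameters]\label{lem:reg}
Suppose that~\eqref{eq:cond} holds and that $17B/\kappa\le\beta_t\le\beta$ for all $t$. Let $\Lambda=\log\big(1+KTC_g^2/(d_w\lambda)\big)$. With probability at least $1-2\delta$,
\[
\Reg\le t_0+\sqrt{8\beta d_wT\Lambda}+\frac{2C_h\beta T}{\lambda}.
\]
\end{lemma}

\section{Conclusion}

The regret guarantee of \alg{} follows from two applications of one likelihood-ratio inequality. Since the proof compares loss values, it also covers estimates on the boundary of $\Wcal$, where the stationarity equation can fail. Corollary~\ref{cor} lowers the powers of $1/\kappa$ in the bound. Whether they can be removed, a question raised in~\cite{hwang}, is not settled here.

\appendix

\section{Related Works}\label{app:related}

\paragraph{Contextual MNL bandits.}
For linear utilities, Oh and Iyengar~\cite{oh2021} use item-wise optimistic utilities, and Lee and Oh~\cite{lee2024} obtain nearly minimax regret. Zhang and Luo~\cite{zhangluo} allow general utility classes, with bounds that grow polynomially in $N$. The setting, the algorithm and Theorem~\ref{thm:main} are due to Hwang, Kim and Oh~\cite{hwang}, whose proof is the only earlier one we know. The monotonicity and Lipschitz properties of the revenue used in Lemma~\ref{lem:reg} come from~\cite{agrawal} and~\cite{oh2019}, respectively. The determinant argument there comes from linear bandits~\cite{dani,abbasi}. We include the short proofs of all three.

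\paragraph{Beyond linear models.}
Liu and Wang~\cite{liu} introduced the two-phase design for squared loss, together with the regularizer centered at the pilot and an induction that keeps the estimates near the truth. Siam, Guan and Liu~\cite{siam} avoid that induction in a quantum setting by linearizing at the pilot throughout. Doing so here would change the algorithm, so we keep the moving linearization.

\paragraph{Likelihood-ratio methods.}
Lemma~\ref{lem:lr} is a variant of the standard exponential-moment bound for maximum likelihood~\cite{barron,wong,zhang2006}; see~\cite{flambe} for adaptively collected data. We add a change of measure by H\"older's inequality to allow a misspecified reference. Hellinger bounds are applied to offline assortment optimization in~\cite{pasta}. Confidence sequences for generalized linear models are built from likelihood ratios and Ville's inequality in~\cite{emmenegger,leeyunjun,clerico}.

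\section{Proof of Lemma~\ref{lem:curv}}

\begin{proof}
Apply Lagrange's identity to the unit vectors $\sqrt p$ and $\sqrt q$, and keep the pairs that contain $0$. Since $p_i=p_0e^{u_i}$ and $q_i=q_0e^{u_i'}$,
\begin{align*}
h(u,u')=\sum_{i<j}\big(\sqrt{p_iq_j}-\sqrt{p_jq_i}\big)^2
&\ge\sum_{i\in S}p_0q_0\big(e^{u_i/2}-e^{u_i'/2}\big)^2\\
&=\sum_{i\in S}4\sqrt{p_0p_i\,q_0q_i}\,\sinh^2\frac{u_i-u_i'}{4}.
\end{align*}
Now use $\sinh^2x\ge x^2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:lr}}

\begin{proof}
Fix $w$ and $s$. Write $p=\pi(u_s^*)$, $q=\pi(u_s(w))$, $\bar q=\pi(v_s)$ and $h=h(u_s^*,u_s(w))$. Put $\Delta=v_s-u_s^*$, with $\Delta_0=0$. Since $\bar q_i=p_ie^{\Delta_i}/\sum_jp_je^{\Delta_j}$ and $\cosh x\le e^{x^2/2}$,
\[
\sum_i\frac{p_i^2}{\bar q_i}=\sum_{i,j}p_ip_je^{\Delta_j-\Delta_i}
=\sum_{i,j}p_ip_j\cosh(\Delta_j-\Delta_i)\le e^{2\|\Delta\|_\infty^2}.
\]
H\"older's inequality and $(1-h)^{1/3}\le1-h/3$ then give
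\begin{equation}\label{eq:holder}
\sum_ip_i\Big(\frac{q_i}{\bar q_i}\Big)^{1/3}
\le\Big(\sum_i\sqrt{p_iq_i}\Big)^{2/3}\Big(\sum_i\frac{p_i^2}{\bar q_i}\Big)^{1/3}
\le\Big(1-\frac h3\Big)e^{2\|\Delta\|_\infty^2/3}.
\end{equation}
Let $\bar h=\EE[h\mid\Gcal_s]$ and
\[
Z_s(w)=\bar h+\log(q_{i_s}/\bar q_{i_s})-2\|\Delta\|_\infty^2 .
\]
The lemma asserts that $\sum_{s<t}Z_s(w)\le\iota$. Given $\Gcal_s^+$, the choice $i_s$ has law $p$. Hence~\eqref{eq:holder} and the tower property yield
\[
\EE\big[e^{Z_s(w)/3}\mid\Gcal_s\big]\le e^{\bar h/3}(1-\bar h/3)\le1 .
\]
Thus $\exp\big(\frac13\sum_{s<t}Z_s(w)\big)$ is a nonnegative supermartingale starting at one.

By Lemma~\ref{lem:net}, $\Wcal$ has a $1/(C_gT)$-net $\mathcal N\subset\Wcal$ with $|\mathcal N|\le(1+2C_gT)^{d_w}$. By Ville's inequality (Lemma~\ref{lem:ville}) and a union bound, with probability at least $1-\delta$,
\[
\sum_{s<t}Z_s(w)\le3\log(|\mathcal N|/\delta)\le\iota-4\qquad\text{for all $t$ and all $w\in\mathcal N$.}
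\]

Moving any $w\in\Wcal$ to its nearest net point changes $u_s(w)$ by at most $1/T$ in the sup norm. By~\eqref{eq:loglip}, each $\log q_i$ changes by at most $2/T$. Hence so does $\log(1-h)$, and so does $h$ because $1-h\le1$. Each $Z_s$ therefore changes by at most $4/T$, and the sum by at most $4$.
\end{proof}

\section{Proof of Lemma~\ref{lem:pilot}}

\begin{proof}
Apply Lemma~\ref{lem:lr} to Phase I with $u_s(w)=(f_w(x_{si}))_{i\in S_s}$ and $v_s=u_s^*$, and let $\Gcal_s$ be generated by the rounds before $s$. By Lemma~\ref{lem:curv} and Assumption~\ref{as:iid}, each summand on the left is at least $\frac\kappa4\ell_{\mathrm{sq}}(w)$, for every $w$. At $w=\hw_0$ the sum of log-ratios is nonpositive, since $\hw_0$ maximizes the likelihood and $w^*\in\Wcal$. So $\frac\kappa4t_0\,\ell_{\mathrm{sq}}(\hw_0)\le\iota$ with probability at least $1-\delta$.

Let $\phi(x)=\min\{\mu x^2,\tau x^\gamma\}$. The hypothesis on $t_0$ says that $\mu\rho^2\le1/m$, which is equivalent to $\rho^{2-\gamma}\le\tau/\mu$. Thus $\phi(\rho)=\mu\rho^2$, and Assumption~\ref{as:geo} gives
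\[
\phi(D(\hw_0))\le2\ell_{\mathrm{sq}}(\hw_0)\le\frac{8\iota}{\kappa t_0}=\phi(\rho).
\]
Since $\phi$ is strictly increasing, $D(\hw_0)\le\rho$.
\end{proof}

\section{Proof of Lemma~\ref{lem:conf}}

\begin{proof}
Apply Lemma~\ref{lem:lr} to Phase II with $u_s=\hat u_s$, $v_s=\hat u_s(w^\circ)$ and $\Gcal_s=\Gcal_s^+$. This is allowed because $w^\circ$ is determined by Phase I and $\hw_s$ by the rounds before $s$. With probability at least $1-2\delta$, the conclusions of Lemmas~\ref{lem:lr} and~\ref{lem:pilot} both hold, and we work on this event. Sums over $s$ below run over $t_0<s<t$. Put
\[
\varepsilon=\frac{2C_hB}{\lambda},\qquad H_t=\sum_sh\big(u_s^*,\hat u_s(\hw_t)\big)\ge0 .
\]
The two hypotheses on $\lambda$ say that $T\varepsilon^2\le B/4$ and $\varepsilon\le1/12$.

\emph{Step 1: the estimates stay close to $w^\circ$.}
We show by induction that $\|\hw_t-w^\circ\|^2\le4B/\lambda$. Suppose this holds in all rounds $t_0<s<t$, which is vacuous for $t=t_0+1$. Since $f_{w^\circ}=f_{w^*}$, Eq.~\eqref{eq:taylor} gives $\|v_s-u_s^*\|_\infty\le\varepsilon$ in those rounds. Lemma~\ref{lem:lr} at $w=\hw_t$ and the inequality $\ell_t(\hw_t)\le\ell_t(w^\circ)$ yield
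\[
H_t+\frac\lambda2\|\hw_t-\hw_0\|^2\le\frac\lambda2\rho^2+2T\varepsilon^2+\iota .
\]
Using $\|\hw_t-w^\circ\|^2\le2\|\hw_t-\hw_0\|^2+2\rho^2$, we obtain
\begin{equation}\label{eq:key}
H_t+\frac\lambda4\|\hw_t-w^\circ\|^2\le(\iota+\lambda\rho^2)+2T\varepsilon^2\le B .
\end{equation}
As $H_t\ge0$, this closes the induction, and~\eqref{eq:key} holds for all $t_0<t\le T$.

\emph{Step 2: passing to the $V_t$-norm.}
By Step 1, $\|\hw_t-\hw_s\|^2\le16B/\lambda$. By~\eqref{eq:taylor}, the vector $\hat u_s(\hw_t)$ is therefore within $4\varepsilon$ of $(f_{\hw_t}(x_{si}))_{i\in S_s}$ in the sup norm. By~\eqref{eq:loglip}, $q=\pi(\hat u_s(\hw_t))$ satisfies $q_0q_i\ge e^{-16\varepsilon}\kappa\ge\kappa/4$ for all $i\in S_s$. Lemma~\ref{lem:curv} now gives
\[
H_t\ge\frac\kappa8\sum_s\|\hat u_s(\hw_t)-u_s^*\|^2 .
\]
The coordinates of $\hat u_s(\hw_t)-v_s$ are $g_{si}^\top(\hw_t-w^\circ)$, and $\|v_s-u_s^*\|^2\le K\varepsilon^2$. Hence
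\begin{align*}
\|\hw_t-w^\circ\|_{V_t}^2
&=\lambda\|\hw_t-w^\circ\|^2+\sum_s\|\hat u_s(\hw_t)-v_s\|^2\\
&\le\lambda\|\hw_t-w^\circ\|^2+\frac{16}{\kappa}H_t+2KT\varepsilon^2
\le\frac{16B}{\kappa}+\frac{B}{8\kappa},
\end{align*}
where the last step uses~\eqref{eq:key}, \eqref{eq:kK} and $T\varepsilon^2\le B/4$.
\end{proof}

\section{Proof of Lemma~\ref{lem:reg}}

\begin{proof}
Each round contributes at most one to the regret. If $\lambda<24C_hB$, then $2C_h\beta/\lambda>1$ and the bound is trivial. Otherwise Lemma~\ref{lem:conf} applies. On its event, fix $t>t_0$. Eq.~\eqref{eq:taylor}, the Cauchy--Schwarz inequality and $V_t\succeq\lambda I$ give $|f_{w^\circ}(x_{ti})-f_{\hw_t}(x_{ti})|\le b_{ti}$. That is,
\begin{equation}\label{eq:opt}
0\le z_{ti}-f_{w^*}(x_{ti})\le2b_{ti}\qquad(i\in[N]).
\end{equation}

\emph{Optimism.}
Let $\theta=R_t(S_t^*)$ and $S'=\{i\in S_t^*:r_{ti}\ge\theta\}\in\Scal$. By~\eqref{eq:opt},
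\[
\sum_{i\in S'}e^{z_{ti}}(r_{ti}-\theta)\ge\sum_{i\in S_t^*}e^{f_{w^*}(x_{ti})}(r_{ti}-\theta)=\theta .
\]
Rearranging gives $\tilde R_t(S')\ge\theta$, so $\tilde R_t(S_t)\ge R_t(S_t^*)$.

\emph{Regret in one round.}
The function $R(u)=\sum_{i\in S_t}r_{ti}\pi_i(u)$ has partial derivatives $\pi_i(u)(r_{ti}-R(u))$, so it is $1$-Lipschitz in the sup norm. By~\eqref{eq:opt}, $\tilde R_t(S_t)-R_t(S_t)\le2\max_{i\in S_t}b_{ti}$. Put $\sigma_t=\min\{1,\max_{i\in S_t}\|g_{ti}\|_{V_t^{-1}}\}$. Since $\beta\ge1$,
\begin{equation}\label{eq:round}
R_t(S_t^*)-R_t(S_t)\le\min\Big\{1,\,2\max_{i\in S_t}b_{ti}\Big\}\le2\sqrt\beta\,\sigma_t+\frac{2C_h\beta}{\lambda}.
\end{equation}

\emph{Summation.}
For each $i\in S_t$ we have $V_{t+1}\succeq V_t+g_{ti}g_{ti}^\top$, so $\det V_{t+1}\ge(1+\sigma_t^2)\det V_t$. Also, $\operatorname{tr}V_{T+1}\le d_w\lambda+KTC_g^2$. Using $x\le2\log(1+x)$ on $[0,1]$, and then the AM--GM inequality for the eigenvalues of $V_{T+1}$,
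\[
\sum_{t=t_0+1}^T\sigma_t^2\le2\log\frac{\det V_{T+1}}{\lambda^{d_w}}\le2d_w\Lambda .
\]
Thus $\sum_t\sigma_t\le\sqrt{2d_wT\Lambda}$. Sum~\eqref{eq:round} over Phase II and add $t_0$ for Phase I.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The condition on $T$ gives $t_0\ge8\iota m/\kappa$. The choices of $t_0$ and $\lambda$ give $\lambda\rho^2\le8a\iota/(\kappa\mu)^2$. Since $a\ge(\kappa\mu)^2$, it follows that $B\le18a\iota/(\kappa\mu)^2$. Using $\kappa\le1/4$ and $a\ge5C_h^2\zeta$, we get
\[
\frac{16C_h^2BT}{\lambda^2}\le\frac{288\kappa^3C_h^2\zeta}{a\,d_w}\le1,
\qquad
\frac{17B}{\kappa}\le\frac{306\,a\zeta d_w}{\kappa^3\mu^2}\le\beta_t .
\]
So Lemma~\ref{lem:reg} applies, and with probability at least $1-2\delta$,
\[
\Reg\le\big\lceil\kappa^{-3/2}d_w\sqrt T\big\rceil
+25\sqrt{a\zeta\Lambda}\;\kappa^{-2}\mu^{-1}d_w\sqrt T
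+154\,C_h\zeta\,\kappa^{-3/2}\mu^{-1}\sqrt T .
\]
This is the stated bound, because $\sqrt a\,\kappa^{-2}\mu^{-1}\le\kappa^{-1}+C_h\sqrt{5\zeta}\,\kappa^{-2}\mu^{-1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $t_0\ge8\iota m/\kappa$ and $\lambda\rho^2\le\iota$, so $B\le4\iota$ and the hypotheses of Lemma~\ref{lem:reg} hold. That lemma gives
\[
\Reg\le1+\frac{64C_h\sqrt{\iota T}}{\kappa\mu}+\frac{8\iota m}{\kappa}
+24\sqrt{\frac{\iota d_wT\Lambda}{\kappa}}+\frac{17\sqrt{\iota T}}{\kappa}.
\]
It remains to substitute $\iota=d_w\zeta$ and $m\le\sqrt{\kappa T}$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[Ville's inequality~\cite{ville}]\label{lem:ville}
If $(M_t)$ is a nonnegative supermartingale starting at one, then $\PP(\sup_tM_t\ge x)\le1/x$ for every $x>0$.
\end{lemma}

\begin{lemma}[Volumetric bound; Section~4.2 of~\cite{vershynin}]\label{lem:net}
Let $A$ be a subset of the Euclidean unit ball of $\RR^n$, and let $\eta>0$. There is a set $\mathcal N\subset A$ with $|\mathcal N|\le(1+2/\eta)^n$ such that every point of $A$ is within distance $\eta$ of $\mathcal N$.
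\end{lemma}

\end{document}
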